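# Beyond Median DC: How Large a Group Can Deterministic Sign Recovery Protect?

Claude

*Autonomous unpublished manuscript*

## Abstract

The median divide-and-conquer (Med-DC) method recovers the signs of a $p$-dimensional mean from $m$ machines with $n$ records each. With high probability, no replacement of a fixed number of records changes its output. We ask how large this number can be for any deterministic method. Let $N=mn$, let the nonzero means have magnitude at least $\lambda$, and let the records be bounded or Gaussian. For $\lambda$ between the Med-DC signal threshold and $n^{-1/2}$, the best vote with $K$ symbols per coordinate protects order $N\lambda\min\{1,K\sqrt n\lambda\}$ records. Our main result covers all interactive protocols with $mb$ bits in total. If $p$ and $1/\lambda$ are polynomial in $n$ and $\lambda\le n^{-1/2-\alpha}$ for a fixed $\alpha>0$, these protect at most order
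$$N\lambda\min\Big\{1,\sqrt{b/(p\log n)}\Big\}$$
records. A one-shot protocol attains this order when $b\gtrsim\log n$ and $N\lambda^2\gtrsim(1+p\log n/b)\log (2p)$. In this regime, matching the protection available with pooled data costs order $\log n$ bits per coordinate and machine.

## 1 Introduction

A distributed estimator should be accurate, use little communication, and depend little on any small group of individuals. The Med-DC paper (Anonymous) obtains all three properties without random noise. Each machine reports a thresholded sign for each coordinate, and the server takes medians. When $p$ is polynomial in $n$, the signs are recovered if $\lambda\gtrsim\sqrt{\log n/N}+1/n$. With high probability, the output is also unchanged on every dataset that differs in at most $k$ records, where $k$ is a constant. That paper calls this group privacy. We study the largest possible $k$.

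Let $\mathbb X=(X_1,\dots,X_N)$ consist of i.i.d. records with mean $\mu^*$, divided evenly among machines $\mathcal H_1,\dots,\mathcal H_m$. Let $\mathcal D_k(\mathbb X)$ be the set of datasets within Hamming distance $k$ of $\mathbb X$. The following definition combines sign consistency with group privacy.

**Definition 1.** *(Privacy radius) A deterministic estimator $\hat Q$ protects $k$ records at level $\delta$ on a class of distributions if, for every member of the class,*
$$\mathbb P\big(\hat Q(\mathbb X')=\operatorname{sgn}(\mu^*)\text{ for all }\mathbb X'\in\mathcal D_k(\mathbb X)\big)\ge1-\delta.\tag{1}$$
*Its radius $\operatorname{rad}(\hat Q)$ is the largest such integer $k$ for $\delta=1/4$, or zero if there is none.*

This guarantee is not differential privacy. It controls the distance to instability used in propose-test-release mechanisms (Dwork & Lei, 2009; Thakurta & Smith, 2013). It also expresses robustness to an adversary who sees the data and the algorithm.

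We consider two classes. In both, each $\mu_l^*$ is zero or has magnitude at least $\lambda$.

- The **bounded model** contains all such distributions on $[-1,1]^p$, with arbitrary dependence between coordinates.
- The **Gaussian model** contains all such distributions $\mathcal N(\mu^*,I_p)$.

Replacement records range over $[-1,1]^p$ and $\mathbb R^p$, respectively. Both models satisfy the third-moment condition of the Med-DC paper, so our impossibility results apply to its class. They use only means with at most one nonzero entry.

Our contributions are as follows.

• **The limit of voting.** For $\lambda$ between the Med-DC threshold and $n^{-1/2}$, the optimal radius of a $K$-symbol vote has order $N\lambda\min\{1,K\sqrt n\lambda\}$ (Theorems 1 and 2). With pooled data the optimal order is $N\lambda$.

• **The limit of every protocol.** For polynomial $p$ and $1/\lambda$, and $\lambda\le n^{-1/2-\alpha}$, a protocol with $mb$ bits has radius $O\big(N\lambda\sqrt{b/(p\log n)}\big)$, whatever its number of rounds (Theorem 3).

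• **A matching construction.** A one-shot method attains this bound, capped at $N\lambda$, under the budget and signal conditions in the abstract (Theorem 4). At the Med-DC budget of order $p$ bits, its radius can exceed that of every three-symbol vote by a polynomial factor (Section 4).

• **The role of determinism.** If the replacements cannot depend on the protocol's random coins, one bit per coordinate tolerates order $N\lambda$ replacements in the signal range of Theorem 2 (Proposition 2).

**Notations.** $H(\cdot,\cdot)$ is the Hamming distance between datasets. We write $\operatorname{Ent}$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, Kullback–Leibler divergence and total variation distance. Logarithms are natural unless a base is shown. $\Phi$ is the standard normal distribution function, and $\mathcal Q_u(x)=\operatorname{sgn}(x)\mathbb I(|x|>u)$ acts coordinate-wise. A variable $f$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{uf}\le e^{\sigma^2u^2/2}$ for all real $u$. Throughout, $n,K\ge2$ and $0<\delta\le1/4$. Maps are Borel and probability spaces are complete. The constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

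## 2 Group Privacy of Voting Methods

### 2.1 Voting with Staggered Thresholds

We call $\hat Q$ a **$K$-symbol vote** if each output coordinate has the form
$$\hat Q_l(\mathbb X)=F_l\big(\phi_{1l}(\mathbb X_{\mathcal H_1}),\dots,\phi_{ml}(\mathbb X_{\mathcal H_m})\big),$$
where each $\phi_{jl}$ takes at most $K$ values. The maps are otherwise arbitrary and may use all coordinates of the local records. Med-DC and Med-DC Lasso are three-symbol votes.

We state the algorithms for the bounded model. In the Gaussian model, first replace every entry by its sign and replace $\lambda$ by $\lambda/2$. This is valid for $\lambda\le1$, because the new mean $2\Phi(\mu_l^*)-1$ has the sign of $\mu_l^*$ and $2\Phi(\lambda)-1\ge\lambda/2$.

> **Algorithm 1** (Staggered vote)
>
> **Input:** the dataset, $K$ and $\lambda$.
>
> 1. For each $l$, machine $j$ computes $S_{jl}=\sum_{i\in\mathcal H_j}X_{il}$ and sends
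> $$W_{jl}=\big\lfloor(K-1)\Phi(S_{jl}/\sqrt n)+(j-1)/m\big\rfloor\in\{0,\dots,K-1\}.$$
> 2. The server computes $T_l=\frac1{m(K-1)}\sum_jW_{jl}-\frac12$.
>
> **Output:** $\mathcal Q_{\sqrt n\lambda/8}(T)$.

The offsets are a deterministic form of the stratified dithering in Suresh et al. (2022).

### 2.2 Intuition Behind the Limit

**Close votes are cheap.** Put $\theta=\sqrt n\lambda\ll1$ and consider a binary vote on $\pm1$ records. The winning margin is about $m\theta$ votes. About $m\theta$ machines also have a local sum within $n\lambda$ of the threshold. Changing those machines reverses the result at a cost of about $N\lambda\theta$ records, far below $N\lambda$. Theorem 1 shows that no choice of local rules avoids this loss.

**Connection with earlier work.** Yin et al. (2018) study corrupted machines. Liu et al. (2022) randomize majority voting to protect all the data of one machine. Our adversary pays per record and may spread its changes over all machines.

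The closest results on communication and corruption concern one observation per message. Following Cheu et al. (2021), Acharya et al. (2021) determine, up to logarithms, the cost of manipulated messages in non-interactive learning of discrete distributions. They obtain a square-root loss from compression, and we use their coupling criterion (Lemma 1). Abdalla & Chen (2026) study robust one-bit mean estimation, where they note that corruption before and after quantization are equivalent. With many records per machine, these two kinds of corruption differ. The factors $K\sqrt n\lambda$ and $\log n$ in our bounds come from this difference.

### 2.3 Theory of Voting Methods

We begin with two benchmarks.

**Proposition 1.** *(Benchmarks) Let $\lambda\le1$. In either model, every estimator has radius at most $N\lambda$. In the Gaussian model, Med-DC with any threshold has radius at most $N\lambda/\sqrt n$.*

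The next bound holds for any sign recovery problem, with $\mu^*$ in (1) replaced by the target parameter.

**Theorem 1.** *(Limit of voting) Suppose the class contains record distributions $P_0,P_1$ with different target signs, and that $\chi^2(P_0\|P_1)$ and $\chi^2(P_1\|P_0)$ are both at most $\eta^2$. Then every $K$-symbol vote satisfies*
$$\operatorname{rad}(\hat Q)\le4Km\sqrt n\,\eta(1+n\eta).$$
*In particular, in either mean model with $1/n\le\lambda\le n^{-1/2}$,*
$$\operatorname{rad}(\hat Q)\le14KN\sqrt n\,\lambda^2.\tag{2}$$
*For $1/n\le\lambda\le1/2$, (2) also holds in linear regression with independent standard Gaussian covariates and noise, if the class contains the coefficient vectors $0$ and $\lambda e_1$.*

**Theorem 2.** *(Optimality of the staggered vote) In either mean model, suppose*
$$C\Big(\sqrt{\log(2p/\delta)/N}+1/n\Big)\le\lambda\le n^{-1/2}.$$
*Then Algorithm 1 protects $k$ records at level $\delta$ for every $k\le cN\lambda\min\{1,K\sqrt n\lambda\}$.*

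In this range, a vote reaches the order $N\lambda$ if and only if its alphabet has size $K\gtrsim1/(\sqrt n\lambda)$.

## 3 Group Privacy under a Bit Budget

### 3.1 Sharing Messages between Coordinates

In a **protocol**, machines append bits to a public board. The board determines who writes next and when to stop. Each bit depends on the board and the writer's records. The output is a function of the final board $\Pi$. The protocol has **budget $b$** if it always writes at most $mb$ bits. Thus $\Pi$ takes at most $2^{mb}$ values, and each event $\{\Pi=\pi\}$ is a product of sets, one per machine. Med-DC fits within budget $2p$.

Theorem 1 suggests sending a few precise numbers, each shared by several coordinates. Lemma 7 shows that, for $m\ge256w$, there are fixed vectors $s_1,\dots,s_m\in\{\pm1\}^w$ and functions $c_j:[-1,1]^w\to[-1,1]$ such that
$$x=\frac{4\sqrt w}m\sum_{j=1}^mc_j(x)s_j\qquad\text{for all }x\in[-1,1]^w.\tag{3}$$
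This is a Kashin representation (Kashin, 1977; Lyubarskii & Vershynin, 2010). Feldman et al. (2017) and Chen et al. (2020) used such representations for mean estimation.

Set
$$\beta=\lceil\log_2(32\sqrt p/\lambda)\rceil,\qquad w=\big\lceil p/\lfloor b/\beta\rfloor\big\rceil.$$

> **Algorithm 2** (Shared messages)
>
> **Input:** the dataset, $\lambda$ and a budget $b\ge\beta$.
>
> Split the coordinates into blocks of size $w$, padding the last with zeros. For each block $J$:
>
> 1. Machine $j$ computes $T_j=n^{-1}\sum_{i\in\mathcal H_j}c_j(X_{i,J})$. It sends a $\beta$-bit approximation $\tilde T_j$ with error at most $2^{-\beta}$.
> 2. The server computes $\hat\mu_J=\frac{4\sqrt w}m\sum_j\tilde T_js_j$.
>
> **Output:** $\mathcal Q_{\lambda/2}(\hat\mu)$.

There are at most $\lfloor b/\beta\rfloor$ blocks, so each machine sends at most $b$ bits.

### 3.2 Theory of General Protocols

**Theorem 3.** *(Limit of interactive protocols) Fix $\alpha\in(0,1]$ and $\gamma\ge1$. Suppose that*

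*(a) the dimension satisfies $p\le n^\gamma$;*

*(b) the signal satisfies $n^{-\gamma}\le\lambda\le n^{-1/2-\alpha}$.*

*Then, in either mean model, every protocol with budget $b\ge1$ satisfies*
$$\operatorname{rad}(\hat Q)\le C_{\alpha,\gamma}\,N\lambda\min\Big\{1,\sqrt{\frac b{p\log n}}\Big\}.\tag{4}$$

The upper bound in (b) says that the weakest signal is polynomially smaller than the noise in a local mean. It holds at the Med-DC signal threshold whenever $m$ is at least a positive power of $n$ and $n$ is large.

The proof concentrates the signal in a random fraction $t$ of the records and conditions on all the others. This multiplies the divergence between the hypotheses by $1/t$. It also multiplies the number of records that remain random by $t$. These factors cancel in the transport inequality of Marton (1986), so a large radius requires about $p$ units of information per machine at every scale $t$. The scales draw on the same entropy budget, and there are order $\log n$ of them.

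Several ingredients have precedents. Braverman et al. (2016) use the product structure of transcripts and sum information over coordinates, for uncorrupted estimation. Braverman et al. (2020) obtain a logarithmic memory bound for the streaming coin problem by adding information across scales. Mahloujifar et al. (2019) derive poisoning attacks from concentration of measure. No bound for uncorrupted recovery can give the $p\log n$ requirement here, since Med-DC succeeds with $2p$ bits.

**Theorem 4.** *(Privacy of shared messages) In the bounded model, suppose $\lambda\le n^{-1/2}$, $b\ge\beta$ and $N\lambda^2\ge2048\,w\log(2p/\delta)$. Then Algorithm 2 protects $k$ records at level $\delta$ for every $k\le N\lambda/(64\sqrt w)$. The same holds in the Gaussian model with $\lambda\le1$ and with $\lambda/2$ in place of $\lambda$.*

Under (a) and (b), we have $\beta=O_\gamma(\log n)$ and $w\le1+2p\beta/b$. The two theorems therefore match.

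**Corollary 1.** *(Optimal radius) Assume (a) and (b). For a sufficiently large $C_\gamma$, suppose*
$$b\ge C_\gamma\log n,\qquad N\lambda^2\ge C_\gamma\Big(1+\frac{p\log n}b\Big)\log(2p).$$
*In either mean model, the largest radius at budget $b$ has order $N\lambda\min\{1,\sqrt{b/(p\log n)}\}$, with constants depending only on $\alpha,\gamma$. A one-shot protocol attains it.*

Theorems 1 and 3 remain valid for randomized protocols if (1) uses the same random seed for every $\mathbb X'$. Indeed, their proofs can be applied conditionally on the seed. The answer changes when the replacements must be chosen without seeing it.

**Proposition 2.** *(Hidden coins) In either mean model, let $1\le b\le p$ be an integer and suppose*
$$C\Big(\sqrt{p\log(2p/\delta)/(Nb)}+1/n\Big)\le\lambda\le n^{-1/2}.$$
*There is a one-shot protocol with shared coins and $b$ bits per machine with the following property. If $(\mathbb X,\mathbb X')$ is independent of the coins and $H(\mathbb X,\mathbb X')\le cN\lambda$, its output on $\mathbb X'$ is $\operatorname{sgn}(\mu^*)$ with probability at least $1-\delta$.*

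## 4 Comparison of Methods

Consider the Gaussian model with $m=p=n$ and $\lambda=C\log n/n$, for a large constant $C$ and $n\to\infty$. Table 1 lists the resulting bounds.

**Table 1:** Number of records protected.

| Method | Bits per machine | Radius |
|---|---|---|
| Med-DC | $2p$ | $O(\sqrt n\log n)$ |
| Best three-symbol vote | $2p$ | $\Theta(\sqrt n\log^2n)$ |
| Best protocol, interactive or one-shot | $2p$ | $\Theta(n\sqrt{\log n})$ |
| Best protocol, interactive or one-shot | $p\log n$ | $\Theta(n\log n)$ |
| Best pooled estimator | unlimited | $\Theta(n\log n)$ |

Corollary 1 leaves some cases open. It does not determine the optimal radius for budgets below order $\log n$. At $b\asymp p$, it needs a signal larger than $\sqrt{\log(2p)/N}$ by a factor of order $\sqrt{\log n}$. We also give no matching constructions for regression or for the whole third-moment class.

## References

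P. Abdalla and J. Chen. Robust mean estimation under quantization. arXiv:2601.07074, 2026.

J. Acharya, Z. Sun, and H. Zhang. Robust testing and estimation under manipulation attacks. *ICML*, 2021.

Anonymous. Median DC for sign recovery: Privacy can be achieved by deterministic algorithms. Manuscript.

A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: Model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.

M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

W.-N. Chen, P. Kairouz, and A. Özgür. Breaking the communication-privacy-accuracy trilemma. *NeurIPS*, 2020.

A. Cheu, A. Smith, and J. Ullman. Manipulation attacks in local differential privacy. *IEEE Symposium on Security and Privacy*, 2021.

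C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

W. Liu, J. Tu, X. Mao, and X. Chen. Majority vote for distributed differentially private sign selection. arXiv:2209.04419, 2022.

Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.

S. Mahloujifar, D. Diochnos, and M. Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. *AAAI*, 2019.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

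A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

A. T. Suresh, Z. Sun, J. Ro, and F. Yu. Correlated quantization for distributed mean estimation and optimization. *ICML*, 2022.

A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, 2013.

D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

## A Technical Lemmas

**Lemma 1.** *(Coupling criterion; cf. Acharya et al., 2021) Let $P_0,P_1$ belong to the class and have different target signs in coordinate $l$. Let the statistic $\Pi$ determine $\hat Q_l$. Suppose $\mathbb X\sim P_1^N$ is coupled with $\mathbb X'$ so that $\Pi(\mathbb X')$ has the law of $\Pi$ under $P_0^N$. Then $\operatorname{rad}(\hat Q)\le2\,\mathbb EH(\mathbb X,\mathbb X')$.*

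*Proof.* Suppose (1) holds for $k$ with $\delta=1/4$. With probability at least $3/4$, $\hat Q_l(\mathbb X')$ is the target sign of $P_0$. With probability at least $3/4$, $\hat Q_l$ equals the target sign of $P_1$ throughout $\mathcal D_k(\mathbb X)$. On both events together, $H(\mathbb X,\mathbb X')>k$. Hence $\mathbb EH\ge k/2$. □

**Lemma 2.** *(Cancelling cycles) Let $(Y,Z)$ be any random pair and let $\phi$ take $K$ values. On an extended probability space there is an event $E$ with*
$$\mathbb P(E)\le(K-1)\,\mathrm{TV}\big(\phi(Y),\phi(Z)\big)$$
*and the following property. If $Y'=Z$ on $E$ and $Y'=Y$ otherwise, then $\phi(Y')$ has the law of $\phi(Z)$.*

*Proof.* For symbols $u\ne v$, give the edge $u\to v$ the flow $f(u,v)=\mathbb P(\phi(Y)=u,\phi(Z)=v)$. While there is a directed cycle of positive flows, subtract its smallest flow along the cycle. This ends in an acyclic flow $0\le f'\le f$. The net outflow at $u$ is still $\mathbb P(\phi(Y)=u)-\mathbb P(\phi(Z)=u)$.

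Order the symbols so that all remaining edges point forward. The flow leaving an initial segment $A$ is then $\mathbb P(\phi(Y)\in A)-\mathbb P(\phi(Z)\in A)$, which is at most the total variation distance. Every edge leaves at least one of the $K-1$ proper initial segments. This bounds $\sum f'(u,v)$ as required.

Given symbols $u\ne v$, let $E$ occur with probability $f'(u,v)/f(u,v)$. Given equal symbols, let it not occur. Then $\mathbb P(E)=\sum f'(u,v)$, and the net outflow identity gives the law of $\phi(Y')$. □

**Lemma 3.** *(Planted records) Let $\kappa=\chi^2(R\|G)$. Draw $d$ of $n$ records from $R$, at uniformly random positions, and draw the others from $G$, independently. The resulting law $\Gamma$ satisfies $\mathrm{TV}(\Gamma,G^n)\le d\sqrt{\kappa/n}$.*

*Proof.* Let $A,A'$ be independent uniform $d$-subsets. A fixed set $T$ lies in $A'$ with probability at most $(d/n)^{|T|}$. Expanding the squared density gives
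$$1+\chi^2(\Gamma\|G^n)=\mathbb E(1+\kappa)^{|A\cap A'|}=\mathbb E\sum_{T\subseteq A}\kappa^{|T|}\mathbb I(T\subseteq A')\le(1+\kappa d/n)^d.$$
With $x=\kappa d^2/n$, we obtain $\mathrm{TV}\le\min\{1,\tfrac12\sqrt{e^x-1}\}\le\sqrt x$. □

**Lemma 4.** *(Information bound) Let $f=(f_1,\dots,f_q)$ have independent $\sigma$-sub-Gaussian entries, and let $\Pi$ take finitely many values. Then*
$$\sum_u\mathbb E\big(\mathbb E[f_u\mid\Pi]\big)^2\le2\sigma^2I(\Pi;f).$$

*Proof.* This is a standard consequence of the variational formula for KL. Put $v=\mathbb E[f\mid\Pi=\pi]$. The divergence of this conditional law of $f$ from its marginal is at least
$$|v|_2^2/\sigma^2-\log\mathbb Ee^{\langle v,f\rangle/\sigma^2}\ge|v|_2^2/(2\sigma^2).$$
Average over $\pi$. □

The next lemma uses the derivative identity behind the area theorem (Ashikhmin et al., 2004) and the pinning argument of Montanari (2008).

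**Lemma 5.** *(A scale with little information) Let $\Pi$ be a finite-valued function of $\mathbb X$. Let $U_t$ contain each index independently with probability $t$. For each $t_0\in(0,1)$, some $t\in[t_0,1]$ satisfies*
$$\mathbb E_{U_t}\sum_{i\in U_t}I(\Pi;X_i\mid\mathbb X_{U_t^c})\le\frac{\operatorname{Ent}(\Pi)}{\log(1/t_0)}.$$

*Proof.* Put $F(U)=\operatorname{Ent}(\Pi\mid\mathbb X_{U^c})$ and $h(t)=\mathbb EF(U_t)$. Differentiating this polynomial gives $h'(t)=\sum_i\mathbb E[F(U_t\cup\{i\})-F(U_t\setminus\{i\})]$. Hence
$$th'(t)=\mathbb E\sum_{i\in U_t}\big[F(U_t)-F(U_t\setminus\{i\})\big],$$
which is the left side of the claim. It is nonnegative and continuous, and
$$\int_{t_0}^1th'(t)\,\frac{dt}t\le h(1)=\operatorname{Ent}(\Pi).\qquad□$$

**Lemma 6.** *(Marton, 1986) Let $P$ be a product probability measure on $d$ Polish spaces and let $P'\ll P$ be a probability measure. There is a coupling of $P$ and $P'$ with expected Hamming distance at most $\sqrt{d\,\mathrm{KL}(P'\|P)/2}$.*

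**Lemma 7.** *(Kashin representation with signs) If $m\ge256w$, a representation (3) exists.*

*Proof.* We include the standard probabilistic argument. Draw the $s_j$ independently and uniformly. For a unit vector $v$, the variable $\langle s_1,v\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle s_1,v\rangle|\ge1/\sqrt3$. Symmetrization and contraction (Ledoux & Talagrand, 1991), each with factor two, give
$$\mathbb E\sup_{|v|_2=1}\Big|\frac1m\sum_j|\langle s_j,v\rangle|-\mathbb E|\langle s_1,v\rangle|\Big|\le4\,\mathbb E\Big|\frac1m\sum_js_j\Big|_2\le4\sqrt{w/m}\le\frac14.$$
So some realization has $m^{-1}\sum_j|\langle s_j,v\rangle|\ge|v|_2/4$ for all $v$.

The left side is the support function of the compact convex set $\{m^{-1}\sum_jc_js_j:|c_j|\le1\}$. This set therefore contains the ball of radius $1/4$, and hence $x/(4\sqrt w)$ for every $x\in[-1,1]^w$. Choosing the coefficient vector of least Euclidean norm gives Borel functions $c_j$. □

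## B Proof of Main Results

Let $\nu_\mu$ be the law on $\{\pm1\}$ with mean $\mu$ in the bounded model, and $\mathcal N(\mu,1)$ in the Gaussian model. For the mean models, put $P_0=\nu_0^p$, and obtain $P_l$ by replacing its $l$-th factor with $\nu_\lambda$.

*Proof of Proposition 1.* In both models, $\mathrm{TV}(P_0,P_1)\le\lambda/2$. Couple each record maximally and apply Lemma 1 with $\Pi=\mathbb X$.

In the Gaussian model, the two laws of a local mean in coordinate 1 are within total variation distance $\sqrt n\lambda/2$. So are the two laws of its Med-DC vote. Couple the votes maximally and independently across machines. Each disagreement can be corrected by replacing one record, since this can give the local mean any value. Lemma 1 bounds the radius by $m\sqrt n\lambda$. □

*Proof of Theorem 1.* Let $f_0,f_1$ be densities of $P_0,P_1$, and let $\tau=\mathrm{TV}(P_0,P_1)$. Then $0<\tau<1$ and $\tau\le\eta$. Write
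$$P_u=(1-\tau)G+\tau R_u,\qquad u=0,1,$$
where $G$ has density $\min(f_0,f_1)/(1-\tau)$ and $R_u$ has density $(f_u-f_{1-u})_+/\tau$. We have
$$1+\chi^2(R_u\|G)=\frac{1-\tau}{\tau^2}\int\frac{(f_u-f_{1-u})_+^2}{f_{1-u}}\le\frac{\eta^2}{\tau^2}.\tag{5}$$

Fix a coordinate $l$ where the target signs differ, and a machine $j$. Mark each of its $n$ positions independently with probability $\tau$. At an unmarked position, let $Y_i=Z_i\sim G$. At a marked position, draw $Y_i\sim R_1$ and $Z_i\sim R_0$. Then $Y\sim P_1^n$, $Z\sim P_0^n$ and $H(Y,Z)\le D$, where $D$ is the number of marks.

Condition on $D=d$, but not on the marked positions. By Lemma 3 and (5), the laws of $Y$ and $Z$ are within total variation distance $2d\eta/(\tau\sqrt n)$. Apply Lemma 2 to $\phi_{jl}$ separately for each $d$. This produces $Y'$ such that $\phi_{jl}(Y')$ has its law under $P_0^n$, and
$$\mathbb EH(Y,Y')\le\frac{2K\eta}{\tau\sqrt n}\,\mathbb ED^2\le2K\sqrt n\,\eta(1+n\tau).$$
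Do this independently on all machines. The vector of votes on coordinate $l$ then has its law under $P_0^N$, and Lemma 1 gives the general bound.

For the three special cases, the larger of the two divergences is, respectively,
$$\frac{\lambda^2}{1-\lambda^2},\qquad e^{\lambda^2}-1,\qquad(1-2\lambda^2)^{-1/2}-1.$$
Each is at most $2\lambda^2$ in its stated range. Take $\eta=\sqrt2\lambda$ and use $n\lambda\ge1$ to obtain (2). □

*Proof of Theorem 2.* It suffices to treat the bounded model. Fix a coordinate with mean $\mu$ and variance $v\le1$, and drop its index. Put $\theta=\sqrt n\lambda\le1$ and $r_0=n\lambda/20$. Let $W_j(r)$ and $T(r)$ be the quantities in Algorithm 1 after adding $r$ to every local sum.

The local sums are identically distributed. Hermite's identity $\sum_{j=0}^{m-1}\lfloor x+j/m\rfloor=\lfloor mx\rfloor$ therefore gives
$$\Big|\mathbb ET(r)+\tfrac12-\mathbb E\Phi\big((S_1+r)/\sqrt n\big)\Big|\le1/m.$$
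Replace the summands of $S_1$ one at a time by Gaussians with the same mean and variance. By Taylor's theorem, each replacement changes the last expectation by at most $Cn^{-3/2}$. After all replacements, that expectation equals $\psi(r)+1/2$, where
$$\psi(r)=\Phi\Big(\frac{n\mu+r}{\sqrt{n(1+v)}}\Big)-\frac12.$$
By Hoeffding's inequality and the signal condition, with probability at least $1-\delta$ every coordinate satisfies
$$|T(\pm r_0)-\psi(\pm r_0)|\le\frac C{\sqrt n}+\frac1m+\sqrt{\frac{\log(4p/\delta)}{2m}}\le\frac\theta{20}.\tag{6}$$

Now replace $k_j$ records on machine $j$, where $\sum_jk_j\le k$. Its sum moves by at most $2k_j$. If $2k_j\le r_0$, its new vote lies between $W_j(-r_0)$ and $W_j(r_0)$. There are at most $2k/r_0$ other machines. On each of them, the vote moves by at most $1+(K-1)k_j/\sqrt n$, because $\Phi'\le1/2$. The new statistic $T'$ thus satisfies
$$T(-r_0)-\Delta\le T'\le T(r_0)+\Delta,\qquad\Delta=\frac{2k}{r_0m(K-1)}+\frac k{m\sqrt n}.$$
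For $k\le N\lambda\min\{1,K\theta\}/3200$, we have $\Delta\le\theta/20$.

If $\mu=0$, then $|\psi(\pm r_0)|\le\theta/50$. Hence $|T'|\le0.12\,\theta<\theta/8$ on the event (6). If $\mu\ge\lambda$, concavity of $\Phi$ on $[0,\infty)$ gives
$$\psi(-r_0)\ge\theta\big\{\Phi(0.95/\sqrt2)-1/2\big\}\ge0.24\,\theta.$$
Hence $T'\ge0.14\,\theta>\theta/8$. The case $\mu\le-\lambda$ is symmetric. These bounds hold for all replacements simultaneously. □

*Proof of Theorem 3.* In this proof, constants may depend on $\alpha$ and $\gamma$. Proposition 1 gives the bound $N\lambda$. Since $p\le n^\gamma$ and $b\ge1$, it also gives (4) for bounded $n$. We therefore take $n$ large. Write $\varepsilon_n$ for a bound of the form $C\exp(-c\log^2n)$. By (a) and (b),
$$p\,\varepsilon_n\le\lambda^2/\log n\tag{7}$$
for large $n$.

**Step 1: Bounded perturbations.** We first find a function $g$ that is centered and $\sigma$-sub-Gaussian under $\nu_0$, with $\sigma$ absolute, such that
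$$|g|\le M:=8\log n,\qquad\mathrm{TV}\big(\nu_\lambda,(1+\lambda g)\nu_0\big)\le\varepsilon_n.\tag{8}$$
In the bounded model, take $g(x)=x$. In the Gaussian model, put
$$g_0(x)=\lambda^{-1}\big(e^{\lambda x-\lambda^2/2}-1\big)\mathbb I(|x|\le\log n),\qquad g=g_0-\int g_0\,d\nu_0.$$
For large $n$ we have $|g_0(x)|\le2|x|+1$, which gives the sub-Gaussian bound and $|g|\le M$. Since $\lambda M\to0$, the function $1+\lambda g$ is a density. The distance in (8) is at most $(\nu_0+\nu_\lambda)(|x|>\log n)\le\varepsilon_n$.

Let $\tilde P_l$ have density $1+\lambda g(x_l)$ with respect to $P_0$.

**Step 2: Choosing a scale.** Apply Lemma 5 under $P_0^N$ with $t_0=n^{-\alpha/4}$. Since $\operatorname{Ent}(\Pi)\le mb$, there is $t\in[t_0,1]$ such that $U=U_t$ satisfies
$$\mathbb E_U\sum_{i\in U}I(\Pi;X_i\mid\mathbb X_{U^c})\le\frac{4mb}{\alpha\log n}.\tag{9}$$
Set
$$V=(U,\mathbb X_{U^c}),\qquad U_j=U\cap\mathcal H_j,\qquad a=\lambda/t,\qquad\rho=\sqrt n\,aM.$$
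From now on, the subscript in $U_j$ denotes a machine. By (b), $\rho\le Mn^{-3\alpha/4}$. Hence, for large $n$,
$$aM\le\rho\le\frac1{8\log n},\qquad\rho^4\log^4n\le\frac{n\lambda^2}t\,M^4n^{-5\alpha/4}\log^4n\le\frac{n\lambda^2}{t\log n}.\tag{10}$$

In the *null experiment*, draw $U$ and an independent dataset from $P_0^N$. In *experiment $l$*, draw $U$ and then draw the records independently. Those outside $U$ have law $P_0$, and those inside $U$ have density $1+ag(x_l)$ with respect to $P_0$.

Because $ta=\lambda$, the dataset in experiment $l$ has law $\tilde P_l^N$. The variable $V$ has the same law in all experiments. Denote the conditional laws of $\mathbb X_U$ given $V$ by $\mathbb P_0^V$ and $\mathbb P_l^V$. Both are product measures. In Steps 3 and 4, all expectations refer to the null experiment.

**Step 3: Splitting the divergence over machines.** Define
$$D_{jl}=\prod_{i\in U_j}\big(1+ag(X_{il})\big),\qquad L_{jl}=\mathbb E[D_{jl}\mid\Pi,V]>0.$$
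Each event $\{\Pi=\pi\}$ is a product over machines. Under the null, the machines therefore remain independent given $(\Pi,V)$. At every transcript of positive conditional probability,
$$\frac{\mathbb P_l^V(\Pi=\pi)}{\mathbb P_0^V(\Pi=\pi)}=\mathbb E\Big[\prod_jD_{jl}\,\Big|\,\Pi=\pi,V\Big]=\prod_jL_{jl}(\pi,V).\tag{11}$$
Let $\mathcal K_l(V)=\mathrm{KL}\big(\mathbb P_0^V\circ\Pi^{-1}\,\big\|\,\mathbb P_l^V\circ\Pi^{-1}\big)$. By (11),
$$\mathbb E\mathcal K_l(V)=\sum_j\mathbb E[-\log L_{jl}].\tag{12}$$

**Step 4: Bounding the divergence.** Put
$$A_{jl}=a\sum_{i\in U_j}g(X_{il}),\qquad E_{jl}=\{|A_{jl}|\le\rho\log n\}.$$
We drop the indices when they are fixed. Given $V$, Hoeffding's lemma shows that $A$ is $\rho$-sub-Gaussian. Also $|\log D-A|\le\rho^2$, because $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. It follows that
$$\mathbb P(E^c\mid V)\le\varepsilon_n,\qquad\mathbb E[A^4+D^4+D^{-2}\mid V]\le C.\tag{13}$$

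On $E$ we have $|\log D|\le2\rho\log n\le1/4$, and so $D\ge3/4$. Thus $L<1/2$ implies $\mathbb P(E^c\mid\Pi,V)>1/3$. Markov's inequality gives $\mathbb P(L<1/2)\le\varepsilon_n$, and Jensen's inequality gives $\mathbb EL^{-2}\le C$. Now use $\mathbb EL=1$, the inequality $x-1-\log x\le(x-1)^2/x$, and Cauchy–Schwarz:
$$\mathbb E[-\log L]\le2\,\mathbb E(L-1)^2+\mathbb E\big[L^{-1}\mathbb I(L<1/2)\big]\le2\,\mathbb E(L-1)^2+\varepsilon_n.\tag{14}$$

Write $D-1=A+R$, so that $\mathbb E[R\mid V]=0$. We bound the contributions of $A$ and $R$ to $L-1$ separately.

*The linear term.* Cauchy–Schwarz gives
$$\big(\mathbb E[A_{jl}\mid\Pi,V]\big)^2\le a^2|U_j|\sum_{i\in U_j}\big(\mathbb E[g(X_{il})\mid\Pi,V]\big)^2.$$
The event $|U_j|>2tn$ is determined by $V$ and has probability at most $e^{-tn/3}\le\varepsilon_n$. It contributes at most $\varepsilon_n$ to the expectation of the left side, since $\mathbb E[A^2\mid V]\le\rho^2\le1$.

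For each $i\in U$, apply Lemma 4 conditionally on $V$ to $(g(X_{il}))_{l\le p}$. This vector is a function of $X_i$, so data processing and (9) give
$$\sum_{j,l}\mathbb E\big(\mathbb E[A_{jl}\mid\Pi,V]\big)^2\le2tna^2\cdot2\sigma^2\cdot\frac{4mb}{\alpha\log n}+mp\,\varepsilon_n.\tag{15}$$

*The remainder.* On $E$,
$$|R|\le|D-1-\log D|+\rho^2\le5\rho^2\log^2n.$$
Let $R'=R\,\mathbb I_E-\mathbb E[R\,\mathbb I_E\mid V]$. Then $R-R'$ is the conditionally centered version of $R\,\mathbb I_{E^c}$. By (13) and Cauchy–Schwarz, $\mathbb E(R-R')^2\le\varepsilon_n$.

Given $V$, the variables $R'_{jl}$ depend on disjoint sets of independent entries. They are centered, and Hoeffding's lemma shows that they are $(5\rho^2\log^2n)$-sub-Gaussian. Apply Lemma 4 to all $mp$ of them together and use $\operatorname{Ent}(\Pi\mid V)\le mb$. This gives
$$\sum_{j,l}\mathbb E\big(\mathbb E[R_{jl}\mid\Pi,V]\big)^2\le Cmb\,\rho^4\log^4n+mp\,\varepsilon_n.\tag{16}$$

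Combine (12) with (14)–(16), and then use (7) and (10). We conclude that
$$\frac1p\sum_{l=1}^p\mathbb E\mathcal K_l(V)\le\frac{CN\lambda^2b}{t\,p\log n}.\tag{17}$$

**Step 5: Constructing the replacements.** Given $V$, define
$$d\mathbb M_l^V=\Big(\prod_jL_{jl}(\Pi,V)\Big)^{-1}d\mathbb P_l^V.$$
By (11), this is a probability measure under which $\Pi$ has its conditional null law. Its density depends only on $\Pi$, so $\mathrm{KL}(\mathbb M_l^V\|\mathbb P_l^V)=\mathcal K_l(V)$.

Couple these two measures by Lemma 6, leaving the records outside $U$ unchanged. Averaging over $V$ gives datasets $\tilde{\mathbb X}\sim\tilde P_l^N$ and $\mathbb X'$ such that $\Pi(\mathbb X')$ has its law under $P_0^N$. By Cauchy–Schwarz,
$$\mathbb EH(\tilde{\mathbb X},\mathbb X')\le\mathbb E\sqrt{|U|\,\mathcal K_l(V)/2}\le\sqrt{tN\,\mathbb E\mathcal K_l(V)/2}.$$
By (8), we can further couple $\tilde{\mathbb X}$ with $\mathbb X\sim P_l^N$ at expected distance at most $N\varepsilon_n$.

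Apply Lemma 1 for each $l$ and average over $l$. Concavity of the square root and (17) yield
$$\operatorname{rad}(\hat Q)\le C\sqrt{tN\cdot\frac{N\lambda^2b}{t\,p\log n}}+2N\varepsilon_n\le CN\lambda\sqrt{\frac b{p\log n}},$$
where the last step uses (7). □

*Proof of Theorem 4.* Since $n\lambda^2\le1$, we have $m\ge N\lambda^2\ge256w$. Lemma 7 therefore applies. Let $\bar\mu$ be the estimate computed from the original data without rounding. The records are identically distributed, so (3) gives $\mathbb E\bar\mu=\mu^*$.

Each coordinate of $\bar\mu$ is a sum of $N$ independent terms of magnitude at most $4\sqrt w/N$. Hoeffding's inequality gives
$$\mathbb P\big(|\bar\mu-\mu^*|_\infty>\lambda/8\big)\le2p\exp\{-N\lambda^2/(2048w)\}\le\delta.$$
Any $k$ replacements move each unrounded coordinate by at most $8k\sqrt w/N\le\lambda/8$. Rounding adds at most $4\sqrt w\,2^{-\beta}\le\lambda/8$. With probability at least $1-\delta$, the total error is thus at most $3\lambda/8$ throughout $\mathcal D_k(\mathbb X)$. Thresholding at $\lambda/2$ returns the correct signs. The Gaussian case follows by taking signs, as in Section 2.1. □

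*Proof of Proposition 2.* It again suffices to treat the bounded model. Use the shared coins to give machine $j$ an independent uniform $b$-subset $J_j$ of the coordinates. For $l\in J_j$, it sends an independent Bernoulli bit $W_{jl}$ with mean $\Phi(S'_{jl}/\sqrt n)$, where $S'_{jl}$ is its local sum in $\mathbb X'$. With $\theta=\sqrt n\lambda$, the server outputs $\mathcal Q_{\theta/8}(T)$, where
$$T_l=\frac p{mb}\sum_{j:\,l\in J_j}W_{jl}-\frac12.$$

Given $(\mathbb X,\mathbb X')$, the quantity $T_l+1/2$ is an average of $m$ independent variables in $[0,p/b]$, each with variance at most $p/b$. By Bernstein's inequality, all $T_l$ are within $\theta/50$ of their conditional means, except with probability $2p\exp(-cm\theta^2b/p)\le\delta/2$.

If $H(\mathbb X,\mathbb X')\le N\lambda/50$, each conditional mean is within $\theta/50$ of $m^{-1}\sum_j\Phi(S_{jl}/\sqrt n)-1/2$. As in (6), with probability at least $1-\delta/2$ these averages are within $\theta/20$ of $\psi(0)$ in every coordinate.

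The total error is at most $0.09\,\theta$. A zero mean has $\psi(0)=0$. For a nonzero mean, $\psi(0)$ has the correct sign and magnitude at least $0.24\,\theta$. The threshold $\theta/8$ therefore recovers every sign. □
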